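\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\x}{\mb{x}}
\newcommand{\y}{\mb{y}}
\newcommand{\s}{\mb{s}}
\newcommand{\p}{\mb{p}}
\newcommand{\q}{\mb{q}}
\newcommand{\bb}{\mb{b}}
\newcommand{\C}{\mb{C}}
\newcommand{\I}{\mb{I}}
\newcommand{\PP}{\mb{P}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}_{S,+}}

\title{Exact Variance Limits for Sparse Parametric Covariance Estimation in Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
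\maketitle

\begin{abstract}
We study a Gaussian vector whose covariance is a sparse combination of known basis matrices plus white noise. For projections on orthogonal subspaces, Jung, Schmutzhard, Hlawatsch, and Hero bounded from below the variance of estimators with a prescribed mean. We determine the minimum variance exactly, for every valid mean function and every sparsity degree, and we construct the estimator that attains it. We then drop the orthogonality assumption. For unbiased estimation under two linear independence conditions, we determine the gap to the oracle Cram\'er--Rao bound up to constant factors at every signal-to-noise ratio (SNR). For snapshot models with possibly overcomplete dictionaries, we also obtain the exact high-SNR constant.
\end{abstract}

\noindent\textbf{Index Terms}---Sparsity, covariance estimation, Barankin bound, locally minimum variance estimator, Laguerre polynomials.

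\section{Introduction}

Let $\y=\s+\mb{n}\in\mathbb{R}^M$ be observed, where the signal $\s\sim\mathcal{N}(\mb{0},\C(\x))$ is independent of the noise $\mb{n}\sim\mathcal{N}(\mb{0},\sigma^2\I)$, and
\begin{equation}\label{model}
\C(\x)=\sum_{k=1}^N x_k\C_k,\qquad \x\in\X\triangleq\{\x'\in\mathbb{R}_+^N:\|\x'\|_0\le S\}.
\end{equation}
Only $\x$ is unknown. The basis matrix $\C_k$ is positive semidefinite with rank $r_k\ge1$, and $1\le S\le N$. This is the \emph{sparse covariance model} (SCM) of \cite{JSHH}. Two cases are of particular interest. In the \emph{sparse diagonalizable covariance model} (SDCM), the $\C_k$ are orthogonal projections on mutually orthogonal subspaces. In the \emph{snapshot model}, $\C_k=\I_r\otimes\mb{h}_k\mb{h}_k^T$ with arbitrary nonzero $\mb{h}_k\in\mathbb{R}^m$. The latter describes $r$ independent measurements of uncorrelated sources with signatures $\mb{h}_k$ and powers $x_k$.

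Our problem is to find the smallest variance, at a given $\x_0\in\X$, of estimators with a prescribed mean function. This quantity is known as the Barankin bound \cite{Barankin}. We obtain three results.
\begin{itemize}
\item For the SDCM, Theorem \ref{thm1} gives the Barankin bound and the optimal estimator for every valid mean function, every $S$, and every $\x_0$. The value can exceed all the bounds of \cite[Thm.~3.1]{JSHH} by the factor $\binom NS$.
\item For the snapshot model, Theorem \ref{thm2} gives a lower bound for every valid mean function. It is exact if $S=1$.
\item For unbiased estimation with general basis matrices and any $S$, under two linear independence conditions, Theorem \ref{thm3} gives upper and lower bounds of the same order on the cost of not knowing the support. In the snapshot model it also gives the leading constant as $\sigma\to0$.
\end{itemize}

The bounds of \cite{JSHH}, and their further development in \cite[Ch.~6]{Jung}, come from projections in a reproducing kernel Hilbert space \cite{Parzen}. To our knowledge, they have been shown to be tight only in special cases. Cram\'er--Rao-type bounds for snapshot models appear in \cite{PM}. The closest exact result concerns a sparse \emph{mean} in white noise \cite[Sec.~VIII]{SLM}, \cite[Sec.~5.5]{Jung}. From that work we take the idea of expanding at the origin over sparse multi-indices, and Corollary \ref{cor} parallels its product formula. In the covariance problem, orthogonality requires a nonlinear change of the parameter. Moreover, the likelihood ratios are square integrable on only a part of $\X$, so the mean constraint on the rest needs a separate argument. The use of orthogonal polynomials for variance bounds is classical \cite{BR}.

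Section \ref{sec2} sets up a Laguerre expansion of the likelihood ratio. Section \ref{sec3} solves the SDCM, and Section \ref{sec4} specializes the solution to unbiased estimators. Section \ref{sec5} treats nonorthogonal basis matrices, and Section \ref{sec6} evaluates the formulas in two examples. Each theorem is stated after the derivation that proves it.

\section{Laguerre Formulation of Minimum-Variance Estimation}\label{sec2}

\subsection{Minimum-Variance Estimation}

Write $\Sg_\x=\C(\x)+\sigma^2\I$, and let $f_\x$ and $\E_\x$ be the corresponding density and expectation. Fix $\x_0\in\X$ and put $\K_0=\supp(\x_0)$. Vector estimators can be optimized entry by entry, so we consider scalar ones. An estimator $\hat z(\y)$ is \emph{allowed} for $\gamma$ if its variance $v(\hat z,\x_0)$ at $\x_0$ is finite and
\[
\E_\x|\hat z|<\infty,\qquad \E_\x\hat z=\gamma(\x)\qquad\text{for all }\x\in\X .
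\]
The function $\gamma$ is \emph{valid} if an allowed estimator exists. We seek
\[
L_\gamma(\x_0)\triangleq\inf\{v(\hat z,\x_0):\hat z\text{ is allowed for }\gamma\}.
\]

Choose a base point $\bb$ with $\mb0\le\bb\le\x_0$ entrywise. Then $\rho_\bb\triangleq f_\bb/f_{\x_0}$ is bounded by $(\det\Sg_{\x_0}/\det\Sg_\bb)^{1/2}$. Define
\begin{equation}\label{tilt}
\Om=(2\Sg_\bb^{-1}-\Sg_{\x_0}^{-1})^{-1},\qquad w=\frac{\det\Sg_\bb}{(\det\Om\,\det\Sg_{\x_0})^{1/2}} .
\end{equation}
We have $\Sg_\bb/2\preceq\Om\preceq\Sg_\bb$, and $w\rho_\bb f_\bb$ is the density of $\mathcal{N}(\mb0,\Om)$. Denote expectation under this law by $\E_\Omega$. The substitution $\hat z=w\rho_\bb\varphi$ gives
\begin{equation}\label{iso}
\E_{\x_0}\hat z^2=w\,\E_\Omega\varphi^2,\qquad \E_\x\hat z=\E_\Omega\{\varphi f_\x/f_\bb\}.
\end{equation}

\subsection{Laguerre Formulation}

For $\nu>0$, define polynomials $\ell_p$ by
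\begin{equation}\label{gen}
\sum_{p\ge0}u^p\ell_p(U)=(1+u)^{-\nu}\exp\Big(\frac{uU}{1+u}\Big),\qquad |u|<1 .
\end{equation}
Up to the sign $(-1)^p$, these are the Laguerre polynomials of parameter $\nu-1$. They form an orthogonal basis of $L^2$ for the gamma law with shape $\nu$ and scale $1$, with squared norms $\mu_p=\nu(\nu+1)\cdots(\nu+p-1)/p!$ and $\mu_0=1$ \cite[Ch.~5]{Szego}. In particular, \eqref{gen} converges in $L^2$.

Suppose that $\C_k=\mb H_k\mb H_k^T$, where $\mb H_k\in\mathbb{R}^{M\times r_k}$ satisfies
\begin{equation}\label{scalar}
\mb H_k^T\Sg_\bb^{-1}\mb H_k=\kappa_k\I,\qquad \mb H_k^T\bm\Lambda\mb H_k=\lambda_k\I,\qquad\text{with }\bm\Lambda\triangleq\Sg_\bb^{-1}\Om\Sg_\bb^{-1}.
\end{equation}
This holds in the SDCM and in the snapshot model. Put
\begin{equation}\label{defs}
\nu_k=\frac{r_k}2,\qquad U_k=\frac{\|\mb H_k^T\Sg_\bb^{-1}\y\|^2}{2\lambda_k},\qquad a_k=\frac{\kappa_k}{\lambda_k}-1,\qquad t_k(u)=\frac{u}{\lambda_k(1-a_ku)}.
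\end{equation}
Then $0\le a_k\le1$, and $U_k$ has the gamma law with shape $\nu_k$ under $\E_\Omega$. The matrix inversion lemma gives
\[
f_{\bb+t\mb e_k}/f_\bb=(1+\kappa_kt)^{-\nu_k}\exp\big(\lambda_ktU_k/(1+\kappa_kt)\big),
\]
where $\mb e_k$ is the $k$th unit vector. For $t=t_k(u)$ we have $1+\kappa_kt=(1+u)/(1-a_ku)$. Hence, by \eqref{gen} with $\nu=\nu_k$,
\begin{equation}\label{key}
\frac{f_{\bb+t_k(u)\mb e_k}}{f_\bb}=(1-a_ku)^{\nu_k}\sum_{p\ge0}u^p\ell_p(U_k),\qquad 0\le u<1 .
\end{equation}
This calculation applies to any $\Om$ between $\Sg_\bb/2$ and $\Sg_\bb$ that satisfies \eqref{scalar}.

\section{Exact Minimum of the Estimator Variance}\label{sec3}

Consider the SDCM and take $\bb=\mb0$. Then
\begin{equation}\label{sdcm}
a_k=\frac{x_{0,k}}{x_{0,k}+\sigma^2},\qquad t_k(u)=\frac{(1+a_k)\sigma^2u}{1-a_ku},\qquad w=\prod_kw_k,\quad w_k\triangleq(1-a_k^2)^{\nu_k}.
\end{equation}
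The variable $U_k$ is a positive multiple of $\beta_k\triangleq\y^T\C_k\y/r_k$, and
\[
w\rho_{\mb0}=\prod_k\alpha_k,\qquad \alpha_k\triangleq(1+a_k)^{\nu_k}\exp(-a_k\nu_k\beta_k/\sigma^2).
\]
The $U_k$ are independent under $\E_\Omega$. Thus the products $\ell_\p=\prod_k\ell_{p_k}(U_k)$, $\p\in\mathbb{N}_0^N$, are orthogonal with squared norms $\mu_\p=\prod_k\mu_{p_k}$, where the $k$th factor uses $\nu=\nu_k$.

Let $\hat z=w\rho_{\mb0}\varphi$ be allowed for $\gamma$. For $S$-sparse $\mb u\in[0,1)^N$, define
\begin{equation}\label{tg}
\tilde\gamma(\mb u)\triangleq\gamma\big(t_1(u_1),\ldots,t_N(u_N)\big)\prod_k(1-a_ku_k)^{-\nu_k}.
\end{equation}
The ratio $f_\x/f_{\mb0}$ factors over $k$, so \eqref{iso} and \eqref{key} give $\tilde\gamma(\mb u)=\sum_{\|\p\|_0\le S}\mb u^\p\,\E_\Omega\{\varphi\ell_\p\}$. Consequently,
\begin{equation}\label{theta}
\E_\Omega\{\varphi\ell_\p\}=\theta_\p\triangleq\frac{\partial^\p\tilde\gamma(\mb0)}{\p!},\qquad\|\p\|_0\le S .
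\end{equation}
The derivatives are one-sided, and each involves at most $S$ variables. By Bessel's inequality,
\begin{equation}\label{bessel}
\E_\Omega\varphi^2\ge\sum_{\|\p\|_0\le S}\theta_\p^2/\mu_\p ,
\end{equation}
with equality only if $\varphi$ equals $\varphi^*\triangleq\sum_{\|\p\|_0\le S}\theta_\p\ell_\p/\mu_\p$.

We must still show that $\hat z^*=w\rho_{\mb0}\varphi^*$ is allowed. The expansion alone does not prove this, because $u_k<1$ covers only $x_k<2x_{0,k}+\sigma^2$. We therefore rewrite $\varphi^*$ as a finite sum by means of the Hoeffding decomposition \cite{Hoeffding}.

For an index set $\B$, the conditional expectation $\varphi_\B=\E_\Omega\{\varphi\,|\,\beta_k,k\in\B\}$ is the projection of $\varphi$ on the $\ell_\p$ with $\supp(\p)\subseteq\B$. By inclusion--exclusion, the projection on the $\ell_\p$ with $\supp(\p)=\mathcal{A}$ is $\sum_{\B\subseteq\mathcal{A}}(-1)^{|\mathcal{A}\setminus\B|}\varphi_\B$. We sum over $|\mathcal{A}|\le S$ and use that $\mathcal{N}(\mb0,\Om)$ has density $f_{\mb0}\prod_k\alpha_k$, with $\E_{\mb0}\alpha_k=1$. This yields
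\begin{equation}\label{lmv}
\hat z^*=\sum_{|\B|\le S}\epsilon_{|\B|}\;\E_{\mb0}\{\hat z\,|\,\beta_k,k\in\B\}\prod_{j\notin\B}\alpha_j,\qquad \epsilon_i\triangleq\sum_{n=0}^{S-i}(-1)^n\binom{N-i}{n}.
\end{equation}

Now take any $\x\in\X$, and let $\x^\B\in\X$ agree with $\x$ on $\B$ and vanish elsewhere. The variables $(\beta_k)_{k\in\B}$ have the same law under $\x$ and $\x^\B$, and $f_{\x^\B}/f_{\mb0}$ is a function of them. Hence
\[
\E_\x\big|\E_{\mb0}\{\hat z\,|\,\beta_k,k\in\B\}\big|\le\E_{\x^\B}|\hat z|<\infty .
\]
The $\alpha_j$ are bounded, so $\E_\x|\hat z^*|<\infty$. For $\K=\supp(\x)$, the functions $\varphi^*$ and $\varphi$ have the same conditional expectation $\varphi_\K$, and $f_\x/f_{\mb0}$ depends only on $(\beta_k)_{k\in\K}$. Thus \eqref{iso} gives $\E_\x\hat z^*=\gamma(\x)$. Together with \eqref{bessel}, this proves the following result.

\begin{theorem}\label{thm1}
For the SDCM, any $\x_0\in\X$, and any valid $\gamma$,
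\begin{equation}\label{main}
L_\gamma(\x_0)=\prod_{k=1}^N(1-a_k^2)^{r_k/2}\sum_{\p\in\mathbb{N}_0^N,\ \|\p\|_0\le S}\frac{\theta_\p^2}{\mu_\p}\;-\;\gamma^2(\x_0),
\end{equation}
with $a_k$ and $\theta_\p$ given by \eqref{sdcm}--\eqref{theta}. The infimum is attained by an almost everywhere unique estimator, which is obtained from any allowed $\hat z$ by \eqref{lmv}.
\end{theorem}

The bound of \cite[Thm.~3.1]{JSHH} fixes one set $\K$ of $S$ indices and projects $\hat z$ on finitely many derivatives of $f_\x/f_{\x_0}$, taken at $\x_0^\K$ in directions belonging to $\K$. Each such derivative is $\rho_{\mb0}$ times a function of $(\beta_k)_{k\in\K}$. That bound is therefore at most the value obtained from \eqref{main} by keeping only the terms with $\supp(\p)\subseteq\K$.

The omitted terms can dominate. Take $\x_0=\mb0$, $r_k=r$, and $\gamma(\x)=\sum_{|\K|=S}\prod_{k\in\K}x_k$, which is the mean of $\sum_{|\K|=S}\prod_{k\in\K}(\beta_k-\sigma^2)$. Then \eqref{main} equals $\binom NS(2\sigma^4/r)^S$, whereas a single $\K$ contributes $(2\sigma^4/r)^S$.

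\section{Special Case: Unbiased Estimation}\label{sec4}

For $\gamma(\x)=x_k$, we start from the allowed estimator $\hat z=\beta_k-\sigma^2$. Since $\alpha_j=1$ for $j\notin\K_0$, we have $\varphi=(\beta_k-\sigma^2)\prod_{j\in\K_0}\alpha_j^{-1}$. If $|\K_0\cup\{k\}|\le S$, then $\varphi^*=\varphi$.

Otherwise, $k\notin\K_0$ and $|\K_0|=S$, and $\varphi-\varphi^*$ is the component of $\varphi$ with $\supp(\p)=\K_0\cup\{k\}$. Because $\E_\Omega\beta_k=\sigma^2$ and $\E_\Omega\alpha_j^{-1}=1$, this component is $(\beta_k-\sigma^2)\prod_{j\in\K_0}(\alpha_j^{-1}-1)$. The variance of $\hat z^*$ now follows from independence and from $\E_{\x_0}\alpha_j=\E_{\x_0}\alpha_j^2=w_j$.

\begin{corollary}\label{cor}
Consider the SDCM with $\gamma(\x)=x_k$. If $|\K_0\cup\{k\}|\le S$, then $\beta_k-\sigma^2$ is optimal and $L_\gamma(\x_0)=2(x_{0,k}+\sigma^2)^2/r_k$. Otherwise,
\begin{equation}\label{unb}
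L_\gamma(\x_0)=\frac{2\sigma^4}{r_k}\Big[1-\prod_{j\in\K_0}(1-w_j)\Big],\qquad
\hat z^*=(\beta_k-\sigma^2)\Big[1-\prod_{j\in\K_0}(1-\alpha_j)\Big].
\end{equation}
\end{corollary}

The first case, and \eqref{unb} for $S=1$, are due to \cite{JSHH}. For general $S$, the bound of \cite[Cor.~4.1]{JSHH} has a single $w_j$ in place of the first bracket in \eqref{unb}. It is therefore strictly below \eqref{unb} whenever $S\ge2$. For equal active powers and ranks, the ratio tends to $S$ as $\sigma\to0$.

\section{Nonorthogonal Basis Matrices}\label{sec5}

\subsection{Arbitrary Mean Functions}

Consider the snapshot model, so that all $\nu_k$ equal $\nu=r/2$. Under $\E_\Omega$, the vectors $\lambda_k^{-1/2}\mb H_k^T\Sg_\bb^{-1}\y$ and $\lambda_l^{-1/2}\mb H_l^T\Sg_\bb^{-1}\y$, with $\mb H_k=\I_r\otimes\mb h_k$, form $r$ independent pairs of standard normal variables. Each pair has squared correlation
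\begin{equation}\label{gram}
G_{kl}=\frac{\tr(\bm\Lambda\C_k\bm\Lambda\C_l)}{r\lambda_k\lambda_l}.
\end{equation}
By a Gaussian integral, the product of the generating functions \eqref{gen} at $(u,U_k)$ and $(u',U_l)$ has mean $(1-G_{kl}uu')^{-\nu}$. Comparing coefficients gives Kibble's relation \cite{Kibble},
\begin{equation}\label{kibble}
\E_\Omega\{\ell_p(U_k)\ell_{p'}(U_l)\}=\delta_{p,p'}\,\mu_pG_{kl}^p .
\end{equation}
For an index set $\mathcal{I}$, let $\mb G_p=(G_{kl}^p)_{k,l\in\mathcal{I}}$. We write $^\dagger$ for the pseudoinverse.

\begin{lemma}\label{lem}
Let $\E_\Omega\varphi^2<\infty$. Put $\bm\theta_p=(\E_\Omega\{\varphi\ell_p(U_l)\})_{l\in\mathcal{I}}$ and
\[
\Gamma=(\E_\Omega\varphi)^2+\sum_{p\ge1}\bm\theta_p^T\mb G_p^\dagger\bm\theta_p/\mu_p .
\]
Then $\E_\Omega\varphi^2\ge\Gamma$. For each $\varepsilon>0$, there is a polynomial $\psi(\y)$ such that $\E_\Omega\{\psi\,|\,U_l\}=0$ for all $l\in\mathcal{I}$ and $\E_\Omega(\varphi+\psi)^2\le\Gamma+\varepsilon$.
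\end{lemma}

\begin{proof}
Let $\varphi^*$ be the projection of $\varphi$ on the closed span $\mathcal{L}$ of the $\ell_p(U_l)$, $p\ge0$, $l\in\mathcal{I}$. By \eqref{kibble}, its squared norm is $\Gamma$.

In suitable white coordinates, $2U_l$ is the sum of the squares of $r$ coordinates. Integrating out the other coordinates and averaging over spheres turns a polynomial of degree less than $2p$ in $\y$ into one of degree less than $p$ in $U_l$. So $\ell_p(U_l)$ is orthogonal to all polynomials of degree less than $2p$. The projection $\mathsf{P}_D$ on polynomials of degree at most $D$ therefore maps $\ell_p(U_l)$ to itself or to zero.

It follows that $\psi=-\mathsf{P}_D(\varphi-\varphi^*)$ is orthogonal to $\mathcal{L}$, which means that $\E_\Omega\{\psi\,|\,U_l\}=0$ for all $l\in\mathcal I$. Polynomials are dense in Gaussian $L^2$, so $\varphi+\psi\to\varphi^*$ as $D\to\infty$.
\end{proof}

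Suppose that $\|\bb\|_0\le S-1$. Then every ray $\bb+t\mb e_l$, $t\ge0$, lies in $\X$. For an allowed estimator, \eqref{iso} and \eqref{key} give $\E_\Omega\varphi=\gamma(\bb)$ and
\begin{equation}\label{ray}
(1-a_lu)^{-\nu}\gamma(\bb+t_l(u)\mb e_l)=\gamma(\bb)+\sum_{p\ge1}\theta_{p,l}u^p .
\end{equation}
For $\psi$ as in the lemma, $w\rho_\bb\psi$ is polynomially bounded, and by \eqref{iso} its mean vanishes on the whole of each ray. If $S=1$, the rays exhaust $\X$, so adding $w\rho_\bb\psi$ keeps an estimator allowed. We have proved the following.

\begin{theorem}\label{thm2}
For the snapshot model, let $\gamma$ be valid, $\mb0\le\bb\le\x_0$, and $\|\bb\|_0\le S-1$. With $\mathcal{I}=\{1,\ldots,N\}$ and $\bm\theta_p$ defined by \eqref{ray},
\[
L_\gamma(\x_0)\ge w\Big[\gamma^2(\bb)+\sum_{p\ge1}\frac{\bm\theta_p^T\mb G_p^\dagger\bm\theta_p}{\mu_p}\Big]-\gamma^2(\x_0).
\]
Equality holds if $S=1$.
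\end{theorem}

\subsection{Unbiased Estimation: Matching Bounds}\label{sec52}

We now admit general basis matrices, and we take $\gamma(\x)=\mb g^T\x$ and $|\K_0|=S<N$. Let $\V_\K$ be the sum of the ranges of the $\C_k$, $k\in\K$. Let $\PP_\K$ be the orthogonal projection on $\V_\K^\perp$, and put $\PP=\PP_{\K_0}$. We assume:
\begin{itemize}
\item[(A1)] The ranges of any $S+1$ basis matrices form a direct sum.
\item[(A2)] The matrices $\PP\C_l\PP$, $l\notin\K_0$, are linearly independent.
\end{itemize}
Both conditions hold in the SDCM. In the snapshot model they hold for generic $\mb h_k$ if $m>S$ and $N-S\le\binom{m-S+1}{2}$, so $N$ may be of order $m^2$. In this subsection, $c$ and $c'$ denote positive constants that depend only on the basis matrices and $\K_0$.

\emph{Removing the oracle part.} Let $\mb J$ be the $N\times S$ matrix with entries $\frac12\tr(\C_l\Sg_{\x_0}^{-1}\C_j\Sg_{\x_0}^{-1})$, $j\in\K_0$. Let $\mb J_0$ and $\mb g_0$ consist of the rows of $\mb J$ and $\mb g$ indexed by $\K_0$. The Fisher matrix $\mb J_0$ is invertible by (A1). Define
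\begin{equation}\label{oracle}
L_{\rm or}=\mb g_0^T\mb J_0^{-1}\mb g_0,\qquad \q=\mb g-\mb J\mb J_0^{-1}\mb g_0 .
\end{equation}
Thus $L_{\rm or}$ is the Cram\'er--Rao bound for known support, and $\q$ vanishes on $\K_0$.

The score $\nabla_{\K_0}\log f_\x|_{\x=\x_0}$ has mean $\mb J^T(\x-\x_0)$ under $\x$. Hence
\[
\hat z_{\rm or}=\gamma(\x_0)+\mb g_0^T\mb J_0^{-1}\nabla_{\K_0}\log f_\x|_{\x=\x_0}
\]
has mean $(\mb g-\q)^T\x$, and its variance at $\x_0$ is $L_{\rm or}$. An estimator $\hat z$ is allowed for $\gamma$ exactly when $\hat z-\hat z_{\rm or}$ is allowed for $\q^T\x$. This last mean vanishes for $\supp(\x)\subseteq\K_0$. Differentiating it at $\x_0$, where $\x\mapsto f_\x/f_{\x_0}$ is $L^2$-differentiable, shows that $\hat z-\hat z_{\rm or}$ is uncorrelated with the score. After dividing $\y$ by $\sigma$, we obtain
\begin{equation}\label{split}
L_\gamma(\x_0)=L_{\rm or}+\sigma^4\bar L(\q).
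\end{equation}
Here $\bar L(\q)$ is the infimum of the variance for the mean $\q^T\x$, with noise variance $1$, at the parameter $\bm\xi=\x_0/\sigma^2$. The remaining derivations use this normalization. Since $\q^T\bm\xi=0$, variances equal second moments. Put
\[
\Delta=\max_{j\in\K_0}(1+\xi_j)^{-r_j/2},\qquad \K_j=\K_0\setminus\{j\},\qquad \bb_j=\bm\xi-\xi_j\mb e_j .
\]

\emph{Lower bound.} Let $k\notin\K_0$ maximize $|q_k|$. Take $j\in\K_0$ and $\x=\bb_j+\mb e_k/(2\|\C_k\|)\in\X$. The matrix $\mb T=\Sg_{\bb_j}^{-1/2}(\Sg_\x-\Sg_{\bb_j})\Sg_{\bb_j}^{-1/2}$ has rank $r_k$ and norm at most $1/2$. Therefore $\int f_\x^2/f_{\bb_j}=\det(\I-\mb T^2)^{-1/2}\le(4/3)^{r_k/2}$. Also, $\rho_{\bb_j}\le(1+\xi_j\|\C_j\|)^{r_j/2}$. The Cauchy--Schwarz inequality gives
\[
\frac{q_k^2}{4\|\C_k\|^2}=(\E_\x\hat z)^2\le(4/3)^{r_k/2}(1+\xi_j\|\C_j\|)^{r_j/2}\,\E_{\bm\xi}\hat z^2 .
\]
Optimizing over $j$ yields $\bar L(\q)\ge c\|\q\|^2\Delta$.

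\emph{Upper bound.} We specify an estimator through its conditional mean given the signal. Call $R(\s)\exp(-\s^T\mb A\s/2)$ an \emph{atom} if $R$ is a polynomial and $\mb0\preceq\mb A\prec\I$. Convolution with $\mathcal{N}(\mb0,\I)$ maps $\tilde R(\y)\exp(-\y^T\mb A(\I-\mb A)^{-1}\y/2)$ to the atom with
\[
R(\s)=\det(\I-\mb A)^{1/2}\,\E\,\tilde R\big((\I-\mb A)\s+(\I-\mb A)^{1/2}\mb n\big).
\]
The map $\tilde R\mapsto R$ acts invertibly on the terms of highest degree, so it is a bijection of polynomials. Gaussian convolution is injective on continuous, polynomially bounded functions. Thus each finite sum $F$ of atoms has a unique estimator $\hat z_F$ in that class with $\E\hat z_F(\s+\mb n)=F(\s)$ for all fixed $\s$. In particular, $\E_\x\hat z_F=\E_\x F(\s)$ for every $\x$.

Let $\bm\zeta\in\mathbb{C}^M$ be independent of $\s$, with density $\pi^{-M}e^{-\|\bm\zeta\|^2}$. Bargmann's isometry \cite{Bargmann}, applied conditionally on $\s$, reads
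\begin{equation}\label{barg}
\E_{\bm\xi}\{\hat z_F\hat z_{F'}\}=\E_{\bm\xi}\{F(\s+\bm\zeta)\overline{F'(\s+\bm\zeta)}\}.
\end{equation}
Indeed, the Hermite expansion on the left and the Taylor expansion on the right both give $\E_{\bm\xi}\sum_\p\partial^\p F(\s)\,\partial^\p F'(\s)/\p!$. Separating real and imaginary parts shows that
\begin{equation}\label{mod}
\big|e^{-(\s+\bm\zeta)^T\mb A(\s+\bm\zeta)/2}\big|\le e^{-\s^T\mb A\s/4+\|\mb A\|\|\bm\zeta\|^2/2}.
\end{equation}

By (A2), the span of the $\PP\C_l\PP$ contains a matrix $\mb Q$ with $\tr(\mb Q\C_l)=q_l$ for all $l$ and $\|\mb Q\|\le c'\|\q\|$. In all products below, $\K$ ranges over sets of size $S$. Set $\delta=1/(4\binom NS)$ and
\begin{equation}\label{F0}
\chi_\K(\s)=e^{-\delta\s^T\PP_\K\s/2},\qquad F_0(\s)=\s^T\mb Q\s\,\Big[1-\prod_{\K\ne\K_0}(1-\chi_\K(\s))\Big].
\end{equation}
On $\V_\K$ with $\K\neq\K_0$ we have $\chi_\K=1$, and on $\V_{\K_0}$ we have $\mb Q\s=\mb0$. So $F_0(\s)=\s^T\mb Q\s$ on every $\V_\K$. Hence $\hat z_{F_0}$ has mean $\tr(\mb Q\C(\x))=\q^T\x$ on all of $\X$.

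Expand \eqref{F0} into atoms. Each has $\|\mb A\|\le1/4$ and contains a factor $\chi_\K$ with $\K\ne\K_0$. For $\s\in\V_{\K_0}$, its squared modulus at $\s+\bm\zeta$ is at most $\|\mb Q\|^2\|\bm\zeta\|^4e^{\|\bm\zeta\|^2/4}\chi_\K(\s)$, by \eqref{mod}. Choose $j\in\K_0\setminus\K$. By (A1), $\PP_\K\C_j\PP_\K$ has rank $r_j$, so
\[
\E_{\bm\xi}\chi_\K(\s)=\det(\I+\delta\PP_\K\C(\bm\xi)\PP_\K)^{-1/2}\le\det(\I+\delta\xi_j\PP_\K\C_j\PP_\K)^{-1/2}\le c'\Delta .
\]
With \eqref{barg} and the lower bound, we conclude that
\begin{equation}\label{two}
c\|\q\|^2\Delta\le\bar L(\q)\le c'\|\q\|^2\Delta
\end{equation}
for every vector $\q$ that vanishes on $\K_0$.

\subsection{Unbiased Estimation: The High-SNR Constant}

We keep these assumptions, return to the snapshot model, fix $\x_0$ and $\mb g$, and let $\sigma\to0$. Constants may now depend on everything except $\sigma$.

In \eqref{oracle}, $\Sg_{\x_0}^{-1}\C_j\Sg_{\x_0}^{-1}\to\C(\x_0)^\dagger\C_j\C(\x_0)^\dagger$ for $j\in\K_0$, and the limit of $\mb J_0$ is invertible by (A1). Hence $\q$ has a limit $\q^\circ$. Estimators can be added and scaled, so $\bar L^{1/2}$ is a seminorm. By \eqref{two}, $\bar L(\q)=\bar L(\q^\circ)+o(\sigma^r)$. It remains to evaluate $\bar L(\q^\circ)$.

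For $j\in\K_0$, put $\PP_j=\PP_{\K_j}$ and $\bm\Pi_j=\PP_j-\PP$. Then $\bm\Pi_j$ is a projection of rank $r$, and $\PP_j\C_j\PP_j=\eta_j\bm\Pi_j$ with $\eta_j=\tr(\PP_j\C_j)/r>0$. The \emph{$j$th limit model} is the snapshot model on the range of $\PP_j$ with basis matrices $\PP_j\C_l\PP_j$, $l\in\mathcal{I}=\{1,\ldots,N\}\setminus\K_j$. We equip it with the base point $\mb0$ and with $\Om=\bm\Lambda=\Om_j^\circ\triangleq\PP+\bm\Pi_j/2$. Its parameters, whose dependence on $j$ we suppress, are
\[
\lambda_l=\frac{\tr(\Om_j^\circ\C_l)}r,\qquad a_l=\frac{\tr(\PP_j\C_l)}{r\lambda_l}-1,\qquad G_{kl}=\frac{\tr(\Om_j^\circ\C_k\Om_j^\circ\C_l)}{r\lambda_k\lambda_l}.
\]
For the mean $\q^{\circ T}\x$, \eqref{ray} gives $\bm\theta_p=(p\mu_p/\nu)\mb d_p$, where $d_{p,l}=q_l^\circ a_l^{p-1}/\lambda_l$ and $0^0=1$. The quantity $\Gamma$ of Lemma \ref{lem} becomes
\begin{equation}\label{Gj}
\Gamma_j=\frac1{\nu^2}\sum_{p\ge1}p^2\mu_p\,\mb d_p^T\mb G_p^{-1}\mb d_p .
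\end{equation}
By (A2) and $\PP\C_j\PP=\mb0$, the matrices $\PP_j\C_l\PP_j$, $l\in\mathcal I$, are linearly independent. So $\mb G_1\succ\mb0$, and the Schur product theorem gives $\mb G_p\succeq\lambda_{\min}(\mb G_1)\I$. Since $q_j^\circ=0$ and $a_l<1$ for $l\notin\K_0$, the series converges. We will show that the contributions of the $S$ limit models add.

\emph{Lower bound.} Use \eqref{tilt} at $\bb=\bb_j$, and call the resulting quantities $\Om_j$ and $w_j$. With $\kappa_j$ from \eqref{scalar}, the matrix inversion lemma gives
\[
\Om_j=\Sg_{\bb_j}-\frac{\xi_j}{1+2\xi_j\kappa_j}\C_j,\qquad w_j=\Big[\frac{1+2\xi_j\kappa_j}{(1+\xi_j\kappa_j)^2}\Big]^\nu .
\]
Since $\Sg_{\bb_j}^{-1}\to\PP_j$, we have $\kappa_j\to\eta_j$, $w_j\sim(2/(\xi_j\eta_j))^\nu$, and $\bm\Lambda\to\Om_j^\circ$. Thus $\lambda_l$, $a_l$, and $G_{kl}$, for $k,l\notin\K_j$, converge to their values in the limit model.

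Fix $D$, and write an allowed estimator as $\hat z=w_j\rho_{\bb_j}\varphi$. Let $\phi_j$ be the projection of $\varphi$, under $\E_{\Omega_j}$, on the $\ell_p(U_l)$ with $1\le p\le D$ and $l\notin\K_j$. Its coefficients $\mb G_p^{-1}\bm\theta_p/\mu_p$ are determined by \eqref{ray} and converge. So $\E_{\Omega_j}\phi_j^4$ stays bounded, and $\E_{\Omega_j}\phi_j^2$ tends to the $D$th partial sum $\Gamma_j^{(D)}$ of \eqref{Gj}. For $\tau_j=w_j\rho_{\bb_j}\phi_j$, \eqref{iso} gives
\[
\E_{\bm\xi}\{\hat z\tau_j\}=\E_{\bm\xi}\tau_j^2=w_j\big(\Gamma_j^{(D)}+o(1)\big).
\]

For $i\ne j$ in $\K_0$, we have $\bm\Pi_j\Om_j\bm\Pi_j\preceq\bm\Pi_j$ and $\bm\Pi_j\Om_i\bm\Pi_j\succeq(\xi_j\eta_j/2)\bm\Pi_j$. The probability of $\mathcal{E}_j=\{\|\bm\Pi_j\y\|^2\le1/\sigma\}$ therefore tends to $1$ under $\Om_j$ and to $0$ under $\Om_i$. By \eqref{iso} and the fourth-moment bound, both $\tau_i1_{\mathcal{E}_j}$ and $\tau_j1_{\mathcal{E}_j^c}$ have second moment $o(\sigma^r)$. Splitting according to $\mathcal{E}_j$ and applying the Cauchy--Schwarz inequality gives $\E_{\bm\xi}\{\tau_i\tau_j\}=o(\sigma^r)$.

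The $\tau_j$ do not depend on $\hat z$. Expanding $\E_{\bm\xi}(\hat z-\sum_j\tau_j)^2\ge0$ thus yields
\begin{equation}\label{low}
\bar L(\q^\circ)\ge\sum_{j\in\K_0}\Big(\frac2{\xi_j\eta_j}\Big)^\nu\Gamma_j^{(D)}+o(\sigma^r).
\end{equation}

\emph{Upper bound: one limit model.} Construct $\mb Q$ and $F_0$ for $\q^\circ$, and put
\[
F_j(\s)=\s^T\mb Q\s\,\Big[1-\prod_{l\notin\K_0}\big(1-\chi_{\K_j\cup\{l\}}(\s)\big)\Big].
\]
This function depends only on $\PP_j\s$. By uniqueness, $\hat z_{F_j}$ depends only on $\PP_j\y$. As with $F_0$, its mean at $t\mb e_l$ is $tq_l^\circ$ for $l\notin\K_j$, and its second moment at $\bm\xi$ is $O(\sigma^r)$.

Write $\hat z_{F_j}=\omega_j\varphi_j$, where $\omega_j=2^\nu e^{-\|\bm\Pi_j\y\|^2/2}$ is the density of $\mathcal{N}(\mb0,\Om_j^\circ)$ relative to $\mathcal{N}(\mb0,\PP_j)$. The second identity of \eqref{iso} then holds in the limit model, with $\omega_j$ in place of $w\rho_\bb$. Under $\bm\xi$, the covariance of $\PP_j\y$ is $\PP+(1+\xi_j\eta_j)\bm\Pi_j$. Hence, for every function $\varphi$ of $\PP_j\y$,
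\begin{equation}\label{limnorm}
\E_{\bm\xi}(\omega_j\varphi)^2=\Big(\frac2{1+\xi_j\eta_j}\Big)^\nu\,\E_{\Omega_j^\circ}\Big\{\varphi^2\exp\Big(-\frac{\|\bm\Pi_j\y\|^2}{2(1+\xi_j\eta_j)}\Big)\Big\}.
\end{equation}
Monotone convergence now shows that $\E_{\Omega_j^\circ}\varphi_j^2<\infty$. Given $\varepsilon>0$, Lemma \ref{lem} supplies a polynomial $\psi_j$ in $\PP_j\y$, independent of $\sigma$, such that
\begin{equation}\label{near}
\E_{\Omega_j^\circ}(\varphi_j+\psi_j)^2\le\Gamma_j+\varepsilon,\qquad \E_{t\mb e_l}\{\omega_j\psi_j\}=0\quad(t\ge0,\ l\notin\K_j).
\end{equation}
The laws involved and the functions $\varphi_j$ and $\omega_j$ are invariant under $\mb O\otimes\I_m$ for all orthogonal $r\times r$ matrices $\mb O$. Averaging $\psi_j$ over this group preserves \eqref{near}, so we may take $\psi_j$ invariant as well.

Let $Z_j$ be the atom with $\hat z_{Z_j}=\omega_j\psi_j$. It has $\mb A=\bm\Pi_j/2$, is invariant, and depends only on $\PP_j\s$. For $l\notin\K_j$, the function $\mb v\mapsto Z_j(\mb v\otimes\mb h_l)$ on $\mathbb{R}^r$ is radial. By \eqref{near}, its mean under $\mathcal{N}(\mb0,t\I_r)$ is zero for every $t>0$. Uniqueness of the Laplace transform forces it to vanish. Therefore $Z_j=0$ on every $\V_\K$ with $|\K|=S$ and $\K\supseteq\K_j$.

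\emph{Upper bound: combining the limit models.} Define
\[
F=F_0+\sum_{j\in\K_0}Z_j\prod_{\K\not\supseteq\K_j}(1-\chi_\K).
\]
Each added term vanishes on every $\V_\K$ with $|\K|=S$. Moreover, $F$ expands into atoms with $\|\mb A\|\le3/4$. So $\hat z_F$ is allowed for $\q^{\circ T}\x$.

To each of these atoms assign the subspace $\mathcal{W}=\V_{\K_0}\cap\ker\mb A$. The polynomial factor of the atom is invariant under translations by $\mathcal{W}$. By \eqref{mod}, for $\s\in\V_{\K_0}$ the modulus of the atom at $\s+\bm\zeta$ is at most
\[
c'\exp\big(-c\,{\rm dist}(\s,\mathcal{W})^2+\tfrac25\|\bm\zeta\|^2\big).
\]
Under $\bm\xi$, the vector $\sigma\s$ has a fixed nondegenerate Gaussian law on $\V_{\K_0}$. Thus the inner product \eqref{barg} of two atoms is $O(\sigma^d)$, where $d$ is the codimension of $\mathcal{W}\cap\mathcal{W}'$ in $\V_{\K_0}$.

By (A1), the atoms of $F_j+Z_j$ have $\mathcal{W}=\V_{\K_j}$, and $\V_{\K_i}\cap\V_{\K_j}$ has codimension $2r$ for $i\ne j$. Every atom of $F-\sum_j(F_j+Z_j)$ has a subspace $\mathcal W$ of codimension at least $2r$, since it falls under one of three cases:
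\begin{enumerate}
\item It contains $\chi_\K$ with $|\K\setminus\K_0|\ge2$. As $\dim\V_\K=\dim\V_{\K_0}$, the codimension of $\V_{\K_0}\cap\V_\K$ equals $\dim\PP\V_\K$. This is at least $2r$, because (A2) excludes parallel projected signatures.
\item It contains $\chi_{\K_i\cup\{k\}}\chi_{\K_j\cup\{l\}}$ with $i\ne j$ and $k,l\notin\K_0$. Then $\mathcal{W}\subseteq\V_{\K_i}\cap\V_{\K_j}$.
\item It contains $Z_j\chi_\K$ with $\K\not\supseteq\K_j$. Then $\mathcal{W}\subseteq\V_{\K_j}\cap\V_\K$, which has codimension at least $r$ in $\V_{\K_j}$ by (A1).
\end{enumerate}
All these atoms, and all cross terms between different $j$, contribute $O(\sigma^{2r})$. Using \eqref{limnorm} and \eqref{near}, we obtain
\begin{equation}\label{up}
\bar L(\q^\circ)\le\E_{\bm\xi}\hat z_F^2\le\sum_{j\in\K_0}\Big(\frac2{\xi_j\eta_j}\Big)^\nu(\Gamma_j+\varepsilon)+O(\sigma^{2r}).
\end{equation}
Divide \eqref{low} and \eqref{up} by $\sigma^r$, let $\sigma\to0$, and then let $D\to\infty$ and $\varepsilon\to0$. Together with \eqref{split} and \eqref{two}, this proves our last theorem.

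\begin{theorem}\label{thm3}
Let $\gamma(\x)=\mb g^T\x$ and $|\K_0|=S<N$, and assume {\rm(A1)} and {\rm(A2)}. Let $L_{\rm or}$ and $\q$ be as in \eqref{oracle}.

{\rm(a)} For the SCM, there are $c,c'>0$, depending only on the basis matrices and $\K_0$, such that for all $\mb g$, all $\sigma>0$, and all $\x_0$ with support $\K_0$,
\[
c\,\sigma^4\|\q\|^2\Delta\le L_\gamma(\x_0)-L_{\rm or}\le c'\sigma^4\|\q\|^2\Delta,\qquad \Delta=\max_{j\in\K_0}\Big(1+\frac{x_{0,j}}{\sigma^2}\Big)^{-r_j/2}.
\]

{\rm(b)} For the snapshot model with fixed $\x_0$ and $\mb g$, and with $\Gamma_j$ given by \eqref{Gj},
\[
\lim_{\sigma\to0}\frac{L_\gamma(\x_0)-L_{\rm or}}{\sigma^{4+r}}=\sum_{j\in\K_0}\Big(\frac{2}{\eta_jx_{0,j}}\Big)^{r/2}\Gamma_j .
\]
\end{theorem}

For an inactive coefficient, that is, $\gamma(\x)=x_k$ with $k\notin\K_0$, we have $L_{\rm or}=0$ and $\q=\mb e_k$. In \cite{JSHH}, a polynomial transition to oracle performance was observed for a lower bound in the SDCM. Theorem \ref{thm3} shows that the minimum variance itself has this transition, with the same exponent for nonorthogonal basis matrices.

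\section{Numerical Results}\label{sec6}

First consider the SDCM with $S=5<N$, $r_k=2$, and five equal active powers. The table lists the values for an inactive coefficient, divided by $\sigma^4$, against ${\rm SNR}=x_{0,j}/\sigma^2$.
\begin{center}
\begin{tabular}{lcccc}
\hline
SNR [dB] & 0 & 10 & 20 & 30\\
\hline
Lower bound of \cite[Cor.~4.1]{JSHH} & 0.750 & 0.174 & 0.0197 & 0.00200\\
Minimum variance \eqref{unb} & 0.999 & 0.614 & 0.0947 & 0.00995\\
\hline
\end{tabular}
\end{center}
The estimator $\beta_k-\sigma^2$ has the value $1$. At $10$ dB, sparsity thus reduces the variance by $39\%$, whereas the earlier bound left room for $83\%$.

Next consider the snapshot model with $N=m=r=2$, $S=1$, $\mb h_1=(1,0)^T$, $\mb h_2=(1,1)^T/\sqrt2$, $\x_0=\mb e_1$, and $\gamma(\x)=x_2$. The limit model has $\eta_1=1$, $\lambda_2=3/4$, and $a_2=G_{12}=1/3$. Theorem \ref{thm3}(b) gives
\[
L_\gamma(\x_0)\sim32\,\sigma^6\sum_{p\ge1}\frac{p^2}{9^p-1}\approx6.09\,\sigma^6 ,
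\]
compared with $2\sigma^6$ for orthonormal signatures. The term $p=1$ contributes only $4\sigma^6$, so the higher-order terms matter even in the limit.

\section{Conclusion}

For the SDCM, we found the minimum variance and the optimal estimator for every valid mean function, with the mean constraint imposed on the whole sparse parameter set. For snapshot models, the same expansion gives a lower bound that is exact for $S=1$. For unbiased estimation with general basis matrices satisfying (A1) and (A2), we determined the order of the gap to the oracle bound at every SNR, and its high-SNR constant in the snapshot model. We have not obtained an exact finite-SNR formula for nonorthogonal basis matrices with $S\ge2$.

\end{document}
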